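# Optimal Schedules for the Accelerated Direct Method: The Exponent 5/4 in Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much parameter tuning can speed up the Accelerated Direct Method of Tatarenko and Nedić for distributed Nash equilibrium seeking in unconstrained, strongly monotone quadratic games. The step size and the extrapolation weight may follow any positive schedule that is common to all players and fixed before the game is known. For $n$ players and condition number $\gamma\ge 8$, the known time constant is $O(n^2\gamma^2)$. We prove that no schedule has a worst-case time constant below $\sqrt n\,\gamma^{5/4}/48$, even with exact averaging over the complete graph. We also construct a periodic schedule that attains this bound, up to logarithmic factors, on all networks with a fixed spectral gap. Neither constant parameters nor schedules without extrapolation can improve on the exponent 2.

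## I. INTRODUCTION

In a non-cooperative game, each player minimizes a cost that depends on the actions of all players. Nash equilibria of a convex game solve a variational inequality for its pseudo-gradient. When this mapping is strongly monotone and Lipschitz continuous with condition number $\gamma$, first-order methods converge at a rate $O(\exp\{-k/T\})$, and we call $T$ the *time constant*. Under full information, gradient play has $T=O(\gamma^2)$. The extragradient method [3] and operator extrapolation [4] have $T=O(\gamma)$, which is optimal [5].

In a network, players have to estimate the other actions by communicating with their neighbors. Geometric rates in this setting were obtained for gradient play [6], [7] and for a proximal-point method [8]. Tatarenko and Nedić [1] combined operator extrapolation with one averaging step per iteration. Their Accelerated Direct Method (ADM) has $T=O(n^2\gamma^2)$ for a fixed spectral gap, and they named lower bounds as a direction for further study. Their later work [2] allows time-varying parameters and keeps the exponent 2, which it reports as the best known in this setting. For the related sum-type variational inequalities, decentralized methods with linear dependence on $\gamma$ exist [9]. This raises the question of whether a better tuned ADM recovers the linear dependence of its centralized model.

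Schedules are known to accelerate other methods. Examples include Chebyshev step sizes [10], silver step sizes [11], negative step sizes in min-max problems [12], and power-law extragradient step sizes [13]. The closest lower bound we know is due to Zhang and Wang [14]. They found the exponent $3/2$ for simultaneous negative momentum [15] with constant parameters. Extremal polynomials and potential theory also underlie the lower bounds in [5], [16].

This article starts from a peculiarity of ADM. The two gradients in a player's extrapolation term are evaluated at points that differ only in that player's own action. The term is therefore a negative momentum whose coefficient is multiplied by the player's own curvature, which the schedule does not know. For unconstrained, strongly monotone quadratic games, and schedules that are common to all players and independent of the game, we prove the following.

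- On the complete graph with uniform weights, every schedule has $T\ge\sqrt n\,\gamma^{5/4}/48$. The same exponent is necessary on a family of networks that includes paths with positive semidefinite, mirror-symmetric weights (Theorem 1).
- One positive periodic schedule attains $\sqrt n\,\gamma^{5/4}$, up to logarithmic factors, on all networks with a fixed spectral gap (Theorem 2).
- With constant parameters, or without extrapolation, $T=\Omega(n\gamma^2)$ on the complete graph with uniform weights (Proposition 1).

The lower bounds concern ADM rather than all distributed algorithms. They also apply to the full class of games in [1], which contains the quadratic games. The upper bound extends locally to smooth constrained games with nondegenerate equilibria (Corollary 2).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for boldface matrices, and spectral for other matrices. The diagonal matrix with diagonal $u$ is $\mathrm{Diag}(u)$, and $T_k$ is the Chebyshev polynomial of degree $k$. Constants in $O(\cdot)$ are absolute from now on.

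## II. DISTRIBUTED LEARNING IN QUADRATIC GAMES

There are $n\ge2$ players with action sets $\Omega_i\subseteq\mathbb R$ and costs $J_i$. The pseudo-gradient $F$ has components $F_i=\partial J_i/\partial x_i$. We work in the setting of [1].

**Assumption 1.** Each $\Omega_i$ is closed and convex, and $J_i$ is convex and continuously differentiable in $x_i$. There is a Nash equilibrium $x^*$ such that
$$\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\mathbb R^n .$$
On $\Omega_i\times\mathbb R^{n-1}$, the function $F_i$ is $L_i$-Lipschitz in $x_i$ and $L_{-i}$-Lipschitz in $x_{-i}$, with $L_i^2+L_{-i}^2\le L^2$.

**Assumption 2.** The mixing matrix $W$ is nonnegative, symmetric and stochastic, and $\|W-\frac1n\mathbf 1\mathbf 1^T\|\le\sigma<1$.

Throughout, $\gamma=L/\mu\ge8$.

**Definition 1.** The class $\mathcal Q$ consists of the games with $\Omega_i=\mathbb R$ and $F(x)=A(x-x^*)$, where $\langle Ax,x\rangle\ge\mu\|x\|^2$ for all $x$ and every row of $A$ has norm at most $L$.

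Every such $F$ arises from quadratic costs satisfying Assumption 1. Let $D$ be the diagonal part of $A$. Its diagonal entries lie in $[\mu,L]$, and $\|A\|\le\sqrt nL$.

Row $i$ of the estimation matrix $\mathbf x\in\mathbb R^{n\times n}$ is player $i$'s estimate $x_{(i)}$ of the joint action. Let $\mathbf F(\mathbf x)=\mathrm{Diag}(F_1(x_{(1)}),\dots,F_n(x_{(n)}))$ and $\mathbf x^*=\mathbf 1x^{*T}$. Starting from $\mathbf x^1=\hat{\mathbf x}^0=W\mathbf x^0$, ADM [1], [2] iterates
$$\hat{\mathbf x}^k=W\mathbf x^k,\qquad \mathbf x^{k+1}=\mathcal P\big\{\hat{\mathbf x}^k-\alpha_k\big[\mathbf F(\hat{\mathbf x}^k)+\lambda_k(\mathbf F(\mathbf x^k)-\mathbf F(\hat{\mathbf x}^{k-1}))\big]\big\},\tag{1}$$
where $\mathcal P$ projects the $i$th diagonal entry onto $\Omega_i$ for each $i$.

**Definition 2.** A *schedule* is a sequence of pairs $\alpha_k>0$, $\lambda_k\ge0$. It may depend on $n,\mu,L$ and $W$, but not otherwise on the game or the iterates. It is *positive* if all $\lambda_k>0$.

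The matrix $\mathbf x^k-\hat{\mathbf x}^{k-1}$ is diagonal, so we write it as $n\,\mathrm{Diag}(u^k)$, with $u^1=0$. Let $g^k$ be the diagonal of $\mathbf F(W\mathbf x^k)$, and put $a_k=\alpha_k/n$ and $b_k=\alpha_k\lambda_k$. On $\mathcal Q$, iteration (1) becomes
$$u^{k+1}=-a_kg^k-b_kDu^k,\qquad \mathbf x^{k+1}=W\mathbf x^k+n\,\mathrm{Diag}(u^{k+1}).\tag{2}$$
With $\bar x=\frac1n\mathbf x^T\mathbf 1$ and $\mathbf x_\perp=\mathbf x-\mathbf 1\bar x^T$, we obtain
$$\begin{gathered}\bar x^{k+1}=\bar x^k+u^{k+1},\qquad \|\mathbf x_\perp^{k+1}\|\le\sigma\|\mathbf x_\perp^k\|+n\|u^{k+1}\|,\\ \|g^k-F(\bar x^k)\|\le L\sigma\|\mathbf x^k_\perp\|.\end{gathered}\tag{3}$$

## III. LIMITS OF ACCELERATION

### A. Rotation Games

Let $W=\frac1n\mathbf 1\mathbf 1^T$. Take two disjoint groups of $r=\lfloor n/2\rfloor\ge n/3$ players, and let $v,v'$ be their indicator vectors scaled to unit length. Consider the games with $x^*=0$ and
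$$A=dI+\omega(vv'^T-v'v^T),\qquad d\in[\mu,L/2],\quad|\omega|\le R,\tag{4}$$
where $R=\sqrt nL/2$. Their squared row norms are at most $d^2+\omega^2/r\le L^2$, so they belong to $\mathcal Q$.

Start from $\mathbf x^0=\mathbf 1v^T$. If we identify $sv+s'v'$ with $s-\mathrm is'$, then $A$ acts as multiplication by $d+\mathrm i\omega$. Since $g^k=A\bar x^k$, the vector $\bar x^{k+1}$ corresponds to $Q_k(d,\mathrm i\omega)$, where the polynomials $Q_k(d,c)$ are defined by $Q_{-1}=Q_0=1$ and
$$Q_k=(1-a_k(d+c))Q_{k-1}-b_kd\,(Q_{k-1}-Q_{k-2}).\tag{5}$$
Consequently,
$$\|\mathbf x^{k+1}-\mathbf x^*\|\ge|Q_k(d,\mathrm i\omega)|\,\|\mathbf x^1-\mathbf x^*\|.\tag{6}$$

### B. Analysis

The main idea is to examine $Q_k$ at negative curvatures $d$. These do not correspond to admissible games, but the polynomial has only real zeros there.

**Lemma 1.** *For $k\ge1$, the polynomial $Q=Q_k$ has the following properties.*

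*(P1) Its degree in $d$ is at most $k$, and $Q(\mu,-\mu)=1$.*

*(P2) For every $d\le0$, there are $q\ge1$ and $h_1,\dots,h_k\ge0$ such that $Q(d,c)=q\prod_{j=1}^k(1-h_jc)$.*

*Proof.* Property (P1) follows from (5) by induction.

Fix $d\le0$. Put $\zeta=d+c$, $\beta_1=0$, and $\beta_j=-b_jd\ge0$ for $j\ge2$. Then
$$Q_j=(1+\beta_j-a_j\zeta)Q_{j-1}-\beta_jQ_{j-2}.$$
Let $S$ be the symmetric tridiagonal $k\times k$ matrix with $S_{jj}=1+\beta_j$ and $S_{j-1,j}=\sqrt{\beta_j}$. The recursion shows that $Q_j$ is the $j$th leading principal minor of $S-\zeta\,\mathrm{Diag}(a_1,\dots,a_k)$. At $\zeta=0$ all these minors equal 1, so $S$ is positive definite and $\det S=1$.

Hence $Q_k=\prod_j(1-\kappa_jd-\kappa_jc)$, where $\kappa_j\ge0$ are the eigenvalues of $S^{-1/2}\mathrm{Diag}(a_1,\dots,a_k)S^{-1/2}$. Since $1-\kappa_jd\ge1$, property (P2) follows. ∎

**Lemma 2.** *Let $R\ge L/\sqrt2$, and let a polynomial $Q$ satisfy (P1) and (P2) for some $k\ge1$. Then*
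$$M:=\max_{d\in[\mu,L/2],\ |\omega|\le R}|Q(d,\mathrm i\omega)|\ \ge\ \exp\Big\{-\frac{24\,k\mu}{R\,\gamma^{1/4}}\Big\}.$$

*Proof.* We may assume $M\le1$.

*Step 1: a bound for $d\le0$.* Put
$$s=\frac{\mu-d}{L/2-\mu}\le\frac{4(\mu-d)}L,\qquad G=2\,\mathrm{arsinh}\sqrt s .$$
A polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $|T_k|$ on the rest of the real line [17]. (For complex coefficients, rotate and take real parts.) Therefore
$$|Q(d,\mathrm iR)|\le T_k(1+2s)\le e^{kG}.$$
With $y_j=h_jR$, property (P2) gives $\sum_j\ln(1+y_j^2)\le2kG$. For $y\ge0$ we have
$$\ln\frac{1+y}{\sqrt{1+y^2}}\le\frac y{1+y^2}\le\sqrt{\ln(1+y^2)}.$$
By (P2) and the Cauchy–Schwarz inequality, every complex $c$ with $|c|\le R$ thus satisfies
$$\ln|Q(d,c)|\le\ln|Q(d,\mathrm iR)|+\sum_j\sqrt{\ln(1+y_j^2)}\le k\big(G+\sqrt{2G}\big).$$
Since $\mathrm{arsinh}\,t\le\min\{t,\sqrt{2t}\}$, the last expression is at most $(2+2\sqrt2)ks^{1/4}$. Hence
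$$\ln|Q(d,c)|\le7k\Big(\frac{\mu-d}L\Big)^{1/4}\qquad(d\le0,\ |c|\le R).\tag{7}$$

*Step 2: transfer to $d=\mu$.* Fix $|c|\le R$. On the half-plane $\mathrm{Re}\,w\ge0$, consider the holomorphic function
$$f(w)=Q(w^2,c)\exp\big\{-7\sqrt2\,kL^{-1/4}(w+\sqrt\mu)^{1/2}\big\}.$$
There we have $\mathrm{Re}\,(w+\sqrt\mu)^{1/2}\ge|w+\sqrt\mu|^{1/2}/\sqrt2$, so $f$ vanishes at infinity. On the imaginary axis, $d=w^2\le0$ and $|w+\sqrt\mu|^2=\mu-d$, so (7) gives $|f|\le1$. The maximum principle, applied at $w=\sqrt\mu$, yields
$$\ln|Q(\mu,c)|\le14k\gamma^{-1/4}\qquad(|c|\le R).\tag{8}$$

*Step 3: comparison with the value at $c=-\mu$.* Consider $z\mapsto Q(\mu,-Rz)$ on the half-disc $\{|z|\le1,\ \mathrm{Re}\,z\ge0\}$. It is bounded by $M$ on the diameter, satisfies (8) on the arc, and equals 1 at $\nu=\mu/R\le\sqrt2/8$.

The harmonic measure of the arc at $z$ is $\frac4\pi\mathrm{Re}\arctan z$. Its value $\varpi$ at $\nu$ satisfies $\varpi\le4\nu/\pi<1/4$. The two-constants theorem [18] gives
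$$0\le(1-\varpi)\ln M+14\varpi k\gamma^{-1/4}.$$
Thus $\ln M\ge-\frac{16}{3\pi}\cdot14\,\nu k\gamma^{-1/4}\ge-24\nu k\gamma^{-1/4}$. ∎

We call $W$ a *chain with groups of size $r$* if $W=V\otimes\frac1r\mathbf 1\mathbf 1^T$ for a matrix $V$ of order $l\ge2$ with the following properties. It is symmetric, stochastic, positive semidefinite and tridiagonal, has positive subdiagonal entries, and is unchanged when the order of its indices is reversed.

**Theorem 1.** *Let $W=\frac1n\mathbf 1\mathbf 1^T$. For every schedule and every $k\ge1$, there are a game in $\mathcal Q$ and an initial point with $\mathbf x^1\ne\mathbf x^*$ such that*
$$\|\mathbf x^{k+1}-\mathbf x^*\|\ge\exp\Big\{-\frac{48\,k}{\sqrt n\,\gamma^{5/4}}\Big\}\|\mathbf x^1-\mathbf x^*\|.$$
*If $W$ is a chain with groups of size $r$, the same holds with $\sqrt{2r}$ in place of $\sqrt n$.*

*Proof.* For the first claim, combine (6) with Lemmas 1 and 2. For chains, the Appendix establishes (6), (P1) and (P2) with $R=\sqrt{2r}L/2$, so Lemma 2 applies again. ∎

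Chains with $r=1$ are paths. For even $n$, chains with $l=2$ realize every second singular value $\sigma\in[0,1)$ and have $2r=n$.

The next result shows that both time variation and extrapolation are needed to go below the exponent 2. The argument for $\lambda_k\equiv0$ is the classical one for gradient play.

**Proposition 1.** *Let $W=\frac1n\mathbf 1\mathbf 1^T$. If the schedule is constant, or if $\lambda_k\equiv0$, then some game (4), started from $\mathbf 1v^T$, satisfies*
$$\limsup_{k\to\infty}\|\mathbf x^k-\mathbf x^*\|^{1/k}\ge1-\frac{20}{n\gamma^2}.$$

*Proof.* If $\lambda_k\equiv0$, take $(d,\omega)=(\mu,R)$. Each factor $1-a_k(\mu+\mathrm iR)$ has modulus at least $R/\sqrt{\mu^2+R^2}\ge1-2/(n\gamma^2)$.

For constant $a,b$, recursion (5) has the characteristic polynomial
$$\chi(z)=z^2-\big(1-a(d+\mathrm i\omega)-bd\big)z-bd .$$
Since $\chi(1)\ne0$ and $Q_0=Q_{-1}=1$, the quantity $\limsup|Q_k|^{1/k}$ equals the largest modulus of a root. We may therefore assume that the roots lie in the open unit disc for all games (4).

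At $(d,\omega)=(L/2,0)$ this requires $\chi(-1)=2-aL/2-bL>0$. Hence $a\mu<1/2$ and $\beta:=b\mu<1/4$. Choose $\phi$ with $(1-\beta)(1-\cos\phi)=a\mu$. Then $e^{\mathrm i\phi}$ is a root for $d=\mu$ and $\omega_0=-(1+\beta)\sin\phi/a$. It follows that $R^2<\omega_0^2\le5\mu/a$, that is, $a\mu<20/(n\gamma^2)$.

Finally, at $(d,\omega)=(\mu,0)$ we have $\chi(1-a\mu)\le0<\chi(1)$, so there is a root in $[1-a\mu,1)$. ∎

## IV. SCHEDULE DEVELOPMENT

### A. A Centralized Target

After rescaling the costs and step sizes and translating the actions, we may assume $L=1/\sqrt n$ and $x^*=0$. Then $\|A\|\le1$ and $\mu=1/(\sqrt n\gamma)$.

Ignoring logarithms, the plan is as follows. A run of $\sqrt\gamma$ gradient steps of size $\gamma^{-1/4}$ causes only a bounded amount of instability, which a few extragradient-type steps can remove. ADM can imitate these steps in $\sqrt\gamma$ iterations. Each imitation works only for a narrow band of curvatures, so we cover $[\mu,L]$ by such bands.

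Put
$$\Lambda=\frac1{1-\sigma}\ln\frac{n\gamma}{1-\sigma}.$$
For an odd positive integer $\tau$, define
$$\begin{gathered}K=\lceil8\tau^2\ln^2\gamma\rceil,\quad m=\lceil\sqrt\gamma\,\rceil,\quad\vartheta=\frac1{\sqrt{8K}},\quad\eta=\frac1{1100K^2},\\ h=\eta\sqrt{K/m},\quad\rho=mh\mu\le\frac14,\quad\varepsilon=\frac\rho{32(K+m)}.\end{gathered}$$
Fix the smallest odd $\tau$ with $n\sigma^\tau\le\varepsilon$. Since $1/\varepsilon$ is bounded by a fixed power of $n\gamma\tau$, we have
$$\tau=O(\Lambda),\qquad K=O(\Lambda^4),\qquad\ln(1/\varepsilon)=O((1-\sigma)\Lambda).$$

Let $H(z)=1-2z\cos\vartheta+z^2$. For real $z$,
$$H(z)\ge\max\{1,z^2\}\sin^2\vartheta\ge\frac{\max\{1,z^2\}}{9K}.\tag{9}$$
For $j\in[K]$, define
$$\delta_j=\mu e^{(j-1)\vartheta/\tau},\qquad z_j(d)=(d/\delta_j)^\tau,\qquad\psi_j(d)=\frac{z_j(d)^2}{H(z_j(d))}-1,$$
and put $\Psi_j=\psi_j(D)$.

Because $K\vartheta\ge\tau\ln\gamma$, every $d\in[\mu,L]$ has an index $j$ with $z=z_j(d)\in[1,e^\vartheta]$. For this index,
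$$H(z)/z^2=(1-1/z)^2+2(1-\cos\vartheta)/z\le2\vartheta^2=1/(4K).$$
Together with (9), this gives
$$\|\Psi_j\|\le9K,\qquad\sum_{j=1}^K\Psi_j\succeq3KI.\tag{10}$$
Our extragradient-type steps are the matrices
$$B_j=I-\eta A(I-2\eta\Psi_jA).$$
We do not assume that $A$ and $D$ commute.

### B. Analysis

**Lemma 3.** *For every game in $\mathcal Q$, we have $\|(I-hA)^mB_K\cdots B_1\|\le e^{-\rho}$.*

*Proof.* Given $x_0$, put $f=Ax_0$ and
$$y_j=x_{j-1}-2\eta\Psi_jAx_{j-1},\qquad x_j=x_{j-1}-\eta Ay_j=B_jx_{j-1}.$$
By (10) and induction on $j$,
$$\|Ax_j-f\|\le2j\eta\|f\|,\qquad\|Ay_j-f\|\le38K\eta\|f\|\le\frac{\|f\|}{27K}.$$
Hence $\|Ay_j\|^2\le2\|f\|^2$, and $\langle Ay_j,\Psi_jAx_{j-1}\rangle$ differs from $\langle f,\Psi_jf\rangle$ by at most $\|f\|^2$. Using $\langle Ay_j,y_j\rangle\ge0$, we obtain
$$\begin{aligned}\|x_j\|^2&\le\|x_{j-1}\|^2-4\eta^2\langle Ay_j,\Psi_jAx_{j-1}\rangle+\eta^2\|Ay_j\|^2\\&\le\|x_{j-1}\|^2-4\eta^2\langle f,\Psi_jf\rangle+6\eta^2\|f\|^2.\end{aligned}$$
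Summing over $j$ and applying (10) gives $\|x_K\|^2\le\|x_0\|^2-6K\eta^2\|f\|^2$.

The matrix $I-hA$ commutes with $A$ and has squared norm at most $1+h^2$. Since $mh^2=K\eta^2$, each of the subsequent gradient iterates $x$ satisfies
$$\|Ax\|^2\le e^{K\eta^2}\|Ax_K\|^2\le2\|f\|^2.$$
For these iterates, $\|(I-hA)x\|^2\le(1-2h\mu)\|x\|^2+2h^2\|f\|^2$. Therefore
$$\|(I-hA)^mx_K\|^2\le(1-2h\mu)^m\big(\|x_0\|^2-6K\eta^2\|f\|^2\big)+2K\eta^2\|f\|^2.$$
The claim follows because $\frac12\le(1-2h\mu)^m\le e^{-2\rho}$. ∎

With positive parameters, recursion (2) generates polynomials in $-D$ with nonnegative coefficients. The next lemma shows that such polynomials can approximate the negative function $-1/H(z_j(d))$ on $[\mu,L]$.

**Lemma 4.** *There is $N=O(\sqrt\gamma\Lambda^5)$, with $N\ge2\tau$, such that for each $j\in[K]$ some polynomial $s(d)=\sum_{t=0}^Ns_t(-d)^t$ satisfies*
$$s_t\ge0,\qquad\sum_ts_t\le36K(6/\mu)^N,\qquad|1+s(d)H(z_j(d))|\le\varepsilon\ \text{ on }[\mu,L].$$

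*Proof.* Write $\tilde T_M(d)=T_M(1-2d/L)$ and
$$H(z_j(d))=\prod_{l=1}^{2\tau}(1-d/d_l).$$
The roots satisfy $|d_l|=\delta_j\ge\mu$ and $|\arg d_l|\ge\vartheta/\tau$. Let $1-2d_l/L=\cosh\xi$ with $\mathrm{Re}\,\xi\ge0$. Then
$$\cosh(\mathrm{Re}\,\xi)=\frac{|d_l|+|L-d_l|}L\ge1+\frac{1-\cos(\vartheta/\tau)}\gamma,$$
so $1/\mathrm{Re}\,\xi=O(\sqrt\gamma\,\tau/\vartheta)$. Since $|\tilde T_M(d_l)|\ge\sinh(M\,\mathrm{Re}\,\xi)$, some $M=O(\sqrt\gamma\Lambda^4)$ gives $|\tilde T_M(d_l)|\ge8\tau/\varepsilon$ for all $j$ and $l$. The function
$$q(d)=\prod_{l=1}^{2\tau}\frac{1-\tilde T_M(d)/\tilde T_M(d_l)}{1-d/d_l}$$
is a real polynomial of degree at most $N_1=2\tau M$. On $[0,L]$ it satisfies
$$|q(d)H(z_j(d))-1|\le e^{\varepsilon/4}-1\le\varepsilon/2,$$
and hence $|q|\le18K$ by (9).

It remains to correct the signs. V. Markov's inequality [17] states that a polynomial $p$ of degree at most $N_1$, bounded by 1 on $[-1,1]$, satisfies $|p^{(t)}(1)|\le T_{N_1}^{(t)}(1)$ for all $t$. So each coefficient of $q$ is bounded in modulus by the modulus of the corresponding coefficient of $18K\tilde T_{N_1}$.

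Let $U$ be the Chebyshev polynomial of degree $N_2$ for the interval $[\mu,L]$, normalized by $U(0)=1$. On this interval, $|U|\le2e^{-2N_2/\sqrt\gamma}$ and $H(z_j(d))\le4\gamma^{2\tau}$. Choose $N_2=O(\sqrt\gamma\Lambda^2)$ so that $18K|U(d)|H(z_j(d))\le\varepsilon/2$ there, and set
$$s=18K\,\tilde T_{N_1}U-q,\qquad N=N_1+N_2.$$
The approximation bound then holds.

Both $\tilde T_{N_1}$ and $U$ equal 1 at zero and have only positive roots, so their coefficients in powers of $-d$ are nonnegative. The coefficients of their product therefore dominate those of $\tilde T_{N_1}$, which gives $s_t\ge0$. Finally,
$$\sum_ts_t=s(-1)\le36K\,\tilde T_{N_1}(-1)\,U(-1)\le36K(6/\mu)^N.\qquad∎$$

We can now state the matching upper bound.

**Theorem 2.** *Given $n,\mu,L,\sigma$, there are a positive periodic schedule and a number $T=O(\sqrt n\,\gamma^{5/4}\Lambda^{16})$ with the following property. For every $W$ satisfying Assumption 2, every game in $\mathcal Q$, every initial point and every $k\ge1$,*
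$$\|\mathbf x^{k+1}-\mathbf x^*\|\le Cn\,e^{-k/T}\,\|\mathbf x^1-\mathbf x^*\|,$$
*where $C$ is an absolute constant.*

*Proof.* *Step 1: reparametrization.* Introduce a register $p\in\mathbb R^n$, initially zero. A *round* $(\theta,\kappa,\ell)$, with nonnegative entries, computes the diagonal $g$ of $\mathbf F(W\mathbf x)$ and then performs
$$p\leftarrow-\theta Dp-\kappa g,\qquad\mathbf x\leftarrow W\mathbf x+n\,\mathrm{Diag}(\ell p).$$
We call $\ell p$ the *move*. Relations (3) hold with the move in place of $u^{k+1}$. By (2), a sequence of rounds with positive entries is exactly ADM with
$$\alpha_k=n\ell_k\kappa_k,\qquad\lambda_k=\frac{\theta_k}{n\kappa_k\ell_{k-1}}.\tag{11}$$
We allow zero entries for now and remove them in Step 5.

Rounds act linearly on the state $X=(\bar x,\mathbf x_\perp,p)$, which we measure by $|X|=\|\bar x\|+\|\mathbf x_\perp\|+\|p\|$. For a matrix $B$, define the operator $[B]X=(B\bar x,0,0)$. The round $(0,0,0)$ is called *idle*. A run of $w\ge1$ idle rounds has operator norm at most 1 and is within $\sigma^w$ of $[I]$.

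*Step 2: gradient blocks.* A gradient block consists of $\tau$ idle rounds, the round $(0,1,h)$, and $\tau$ more idle rounds. By (3), it is within $(1+h+nh)\sigma^\tau\le2\varepsilon$ of $[I-hA]$.

*Step 3: damping blocks.* Fix $j\in[K]$ and take $s$ from Lemma 4. The *active part* of the $j$th damping block has three stages:

1. The rounds $(0,s_N,0),(1,s_{N-1},0),\dots,(1,s_1,0),(1,s_0,\eta)$.
2. $\tau-1$ rounds $(1/\delta_j,0,0)$, followed by $(1/\delta_j,0,2\eta\cos\vartheta)$.
3. $\tau-1$ rounds $(1/\delta_j,0,0)$, followed by $(1/\delta_j,2,\eta)$.

First run the active part from a state $(x,0,0)$, and write $Z=z_j(D)$. Throughout stage 1 we have $g=Ax$, so this stage is Horner's rule. It leaves in the register the vector
$$p_0=-s(D)Ax=(I+E)H(Z)^{-1}Ax,$$
where $E$ is diagonal and $\|E\|\le\varepsilon$. As $\tau$ is odd, the moves at the ends of the three stages are
$$\eta p_0,\qquad-2\eta\cos\vartheta\,Zp_0,\qquad\eta(Z^2p_0-2g),$$
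where $g$ now denotes the gradient vector of the last round.

By (9), $\|Z^tp_0\|\le18K\|x\|$ for $t=0,1,2$. The first two moves thus have total length at most $54K\eta\|x\|\le\|x\|$. They bring the average to
$$y=x+\eta(I-2\cos\vartheta\,Z)p_0=x-\eta(I+E)\Psi_jAx.$$
By (3), $\|g-Ay\|\le n\sigma^\tau\|x\|\le\varepsilon\|x\|$. The final average is
$$x+\eta H(Z)p_0-2\eta g=B_jx+\eta EAx+2\eta^2AE\Psi_jAx-2\eta(g-Ay),$$
which is within $\varepsilon\|x\|$ of $B_jx$. The third move also has length at most $\|x\|$, so $\|\mathbf x\|\le3n\|x\|$ throughout this run.

Now start the active part from an arbitrary state $X$. During stage 1 we have $\|g\|\le|X|$ and $\|p\|\le\sum_ts_t|X|$. The first move, and each of the $2\tau$ later rounds, multiplies the norm of the state by $O(n/\mu)$. By Lemma 4, every initial segment of the active part therefore has operator norm at most some $\Gamma$ with $\ln\Gamma=O(N\ln(n\gamma)+\ln K)$.

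Choose $w=O(N\Lambda)$ with $2\sigma^w\Gamma\le\varepsilon$. The damping block consists of $w$ idle rounds, the active part, and $w$ more idle rounds. It is within $\varepsilon+2\sigma^w\Gamma\le2\varepsilon$ of $[B_j]$. Inside a block of either type started at $X$, we have $\|\mathbf x\|=O(n)|X|$.

*Step 4: one period.* A period consists of the damping blocks $j=1,\dots,K$, followed by $m$ gradient blocks. We have $\|B_j\|\le1+2\eta$ and $\|I-hA\|\le\sqrt{1+h^2}$, and the product of all $K+m$ such bounds is at most 2. Each partial product of blocks therefore differs from its ideal counterpart by at most
$$2\big((1+2\varepsilon)^{K+m}-1\big)\le8(K+m)\varepsilon=\rho/4.$$
By Lemma 3, the period has operator norm at most
$$e^{-\rho}+\rho/4<e^{-\rho/2}.\tag{12}$$
Moreover, $\|\mathbf x\|=O(n)|X|$ throughout a period started at $X$.

*Step 5: positivity and the rate.* Replace every zero entry of every round by one small positive number. The operators above depend continuously on the entries, uniformly over the compact set of admissible pairs $(A,W)$. Since (12) is strict, a small enough choice keeps the norm of the period below $e^{-\rho/2}$ and preserves the $O(n)$ bound. Formula (11), with $\ell_0$ defined by periodicity, now gives a positive periodic schedule.

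The length of the period is $P=O(K(w+N)+m\tau)=O(\sqrt\gamma\Lambda^{10})$, and
$$1/\rho=1100K^{3/2}\sqrt n\,\gamma/\sqrt m=O(\sqrt n\,\gamma^{3/4}\Lambda^6).$$
The initial state has norm at most $2\|\mathbf x^1\|$, so the theorem holds with $T=2P/\rho$. ∎

**Corollary 1.** *Let $T^*$ be the infimum of those $T$ for which some schedule and some constant $C'$ guarantee*
$$\|\mathbf x^{k+1}-\mathbf x^*\|\le C'e^{-k/T}\|\mathbf x^1-\mathbf x^*\|$$
*for all $k$, all initial points, all games in $\mathcal Q$ and all $W$ satisfying Assumption 2. Then*
$$\tfrac1{48}\sqrt n\,\gamma^{5/4}\le T^*\le O\big(\sqrt n\,\gamma^{5/4}\Lambda^{16}\big).$$

This follows from Theorems 1 and 2. For fixed $\sigma$, the two sides differ by a power of $\ln(n\gamma)$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $F$ be continuously differentiable near $x^*$. Suppose that for each $i$, either $x_i^*$ is interior to $\Omega_i$ or $F_i(x^*)\ne0$. With the schedule and the number $T$ of Theorem 2, every initial point sufficiently close to $\mathbf x^*$ gives*
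$$\limsup_{k\to\infty}\|\mathbf x^k-\mathbf x^*\|^{1/k}\le e^{-1/T'},\qquad T'=\max\Big\{T,\frac{2n}{1-\sigma}\Big\}.$$
*If $x^*$ is interior, one can take $T'=T$.*

*Proof.* Regard (1) as a map of $(\mathbf x,u)$. Near $(\mathbf x^*,0)$, the projection is inactive for interior players and returns $x_i^*$ for the others. The map over one period is therefore continuously differentiable there. Its derivative at $(\mathbf x^*,0)$ is block triangular with respect to the two kinds of players.

For a boundary player $i$, the variable $u_i$ does not feed back. Each iteration multiplies the error $y$ in column $i$ by $W$ and then sets $y_i=0$. When $y_i=0$, the component of $y$ orthogonal to $\mathbf 1$ has squared norm at least $\|y\|^2/n$. Hence $\|Wy\|^2\le(1-(1-\sigma^2)/n)\|y\|^2$, which gives the factor $e^{-(1-\sigma)/(2n)}$ per iteration.

For the interior players, take the corresponding principal submatrix of $\nabla F(x^*)$ and complete it by a diagonal block $\mu I$. By Assumption 1, this defines a game in $\mathcal Q$. The interior block of the derivative is the period map of that game, restricted to an invariant subspace. By Step 5 above, its spectral radius is at most $e^{-P/T}$.

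The claim follows from Ostrowski's theorem [19]: if the derivative at a fixed point has spectral radius below 1, then nearby orbits converge, with root-convergence factor at most that radius. ∎

**Remark.** The purpose of Theorem 2 is to show that the exponents in Theorem 1 are sharp. The schedule assumes exact arithmetic, its parameters span many orders of magnitude, and its dependence on $1-\sigma$ is worse than in [1]. We have not optimized the power of $\Lambda$.

## V. CONCLUSION

On unconstrained, strongly monotone quadratic games and networks with a fixed spectral gap, the best worst-case time constant of ADM over common, game-independent schedules is $\sqrt n\,\gamma^{5/4}$, up to logarithmic factors. Tuning alone thus improves the known bound $n^2\gamma^2$ on this class, but it cannot recover the linear dependence on $\gamma$ of centralized operator extrapolation. For global convergence on the full nonlinear class of [1], the optimal exponent lies between $5/4$ and $2$ and remains undetermined. We also leave open whether the lower bound holds on every individual network.

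## REFERENCES

[1] T. Tatarenko and A. Nedić. Accelerating distributed Nash equilibrium seeking. arXiv:2310.15384, 2023.

[2] T. Tatarenko and A. Nedić. Fast distributed Nash equilibrium seeking in monotone games. arXiv:2507.11703, 2025.

[3] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

[4] G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM J. Optim.*, 32, 2022.

[5] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602, 2020.

[6] T. Tatarenko, W. Shi, and A. Nedić. Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking. arXiv:1809.07383, 2018.

[7] M. Bianchi and S. Grammatico. Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate. arXiv:2003.10871, 2020.

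[8] M. Bianchi, G. Belgioioso, and S. Grammatico. A fully-distributed proximal-point algorithm for Nash equilibrium seeking with linear convergence rate. arXiv:1910.11613, 2019.

[9] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, and A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. *NeurIPS*, 2022.

[10] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32, 1953.

[11] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 72, 2025.

[12] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

[13] Y. Wu, W. Zheng, Y. Cai, and H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.

[14] G. Zhang and Y. Wang. On the suboptimality of negative momentum for minimax optimization. arXiv:2008.07459, 2020.

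[15] G. Gidel et al. Negative momentum for improved game dynamics. arXiv:1807.04740, 2018.

[16] H. Shugart and J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.

[17] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[20] S. M. Fallat and C. R. Johnson. *Totally Nonnegative Matrices*. Princeton University Press, 2011.

## APPENDIX

*1. Inequality (6) and property (P1) for chains.*

Use the games (4) with $v,v'$ supported on the first and last groups, and with $R=\sqrt{2r}L/2$. They belong to $\mathcal Q$. Start from $\mathbf x^0=\sqrt r\,\mathbf 1v^T$.

The columns of players in the middle groups stay zero. The columns of players in the first group all have the same vector $z\in\mathbb R^l$ of group averages. Let $z'$ be the corresponding vector for the last group, listed in reverse order. Put $\xi=z-\mathrm iz'$, $c=\mathrm i\omega$ and $\tilde a_t=\alpha_t/r$. Then (2) reduces to
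$$\begin{aligned}\upsilon^{t+1}&=-b_td\,\upsilon^t-\tilde a_td\,(V\xi^t)_1+f_t,&\xi^{t+1}&=V\xi^t+\upsilon^{t+1}e_1,\\ y_t&=(V\xi^t)_l,&f_t&=-c\,\tilde a_ty_t,\end{aligned}$$
with $\xi^1=\mathbf 1$ and $\upsilon^1=0$, where $e_1$ is the first unit vector.

Let $Q(d,c)$ be the mean of the entries of $\xi^{k+1}$. Since $\|\bar x^{k+1}\|=\sqrt r\,|Q(d,\mathrm i\omega)|$, inequality (6) holds. The degree of $Q$ in $d$ is at most $k$. For $c=-d$ the state never changes, which proves (P1).

*2. Property (P2) for chains.*

Fix $d\le0$. Drop the feedback relation $f_t=-c\tilde a_ty_t$, and regard $f_t$ as an input and $y_t$ as an output. Extend the system to all integer times by setting $\tilde a_t=b_t=0$ for $t\notin[k]$.

Draw the variables $\upsilon,\xi_1,\dots,\xi_l$ as parallel wires, from top to bottom. The Cholesky factors of $V$ are nonnegative and bidiagonal. Hence each iteration is a product of nonnegative bidiagonal operations on the wires. The system is thus a planar acyclic network with nonnegative weights. Its inputs enter the top wire in time order, and its outputs leave the bottom wire in time order.

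By Lindström's lemma [20], each minor of the input–output matrix is a sum of weights of families of disjoint paths. This matrix is therefore totally nonnegative, meaning that all its minors are nonnegative.

An input of size $l$ at a time tending to $-\infty$ produces the initial state $\xi^1=\mathbf 1$, $\upsilon^1=0$ in the limit. An output at a time tending to $+\infty$ reads the mean of $\xi^{k+1}$. Keeping these two limits and the times $1,\dots,k$, we obtain a totally nonnegative matrix
$$\begin{pmatrix}y^0&\mathsf K\\ q&\mathsf r^T\end{pmatrix},$$
where $\mathsf K$ is strictly lower triangular and $q=Q(d,0)$. Here $q\ge1$, because $\upsilon^t\ge0$ when $c=0$.

Now restore the feedback, and let $\mathsf A=\mathrm{Diag}(\tilde a_1,\dots,\tilde a_k)$. We have $y=y^0+\mathsf Kf$, $f=-c\mathsf Ay$ and $Q=q+\mathsf r^Tf$. Since $\det(I+c\mathsf K\mathsf A)=1$, the matrix determinant lemma gives
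$$Q(d,c)=q\det(I-c\,\mathsf S\mathsf A),\qquad\mathsf S=y^0\mathsf r^T/q-\mathsf K.$$
For index sets $\mathcal I,\mathcal J$ of equal size, the Schur complement formula yields
$$q\det\mathsf S_{\mathcal I\mathcal J}=\det\begin{pmatrix}y^0_{\mathcal I}&\mathsf K_{\mathcal I\mathcal J}\\ q&\mathsf r_{\mathcal J}^T\end{pmatrix}\ge0.$$
So $\mathsf S\mathsf A$ is totally nonnegative. By the Gantmacher–Krein theorem [20], its eigenvalues are real and nonnegative. This proves (P2). ∎
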